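\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Exact Price of Adversarial Corruption\\ in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For prediction with $N$ experts, minimum gap $\delta$ and corruption level $C$, Ito (2021) showed that the optimal regret has order $\frac{\log N}{\delta}+\sqrt{\frac{C\log N}{\delta}}$. We determine the leading term of the optimal regret, including its constant, for general gaps $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(N)}$. It is
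\[
V=\frac H4+\sqrt{\frac{H^2}{16}+\frac{CH}{2}},\qquad\text{where}\quad H=\sum_{k=2}^N\frac{\log(k/(k-1))}{\Delta_{(k)}} .
\]
Under a self-bounding constraint, for long horizons and all but the smallest $C$, our upper and lower bounds agree with $V$ up to a factor $1+O((H\Delta_{(2)})^{-1/8})$ and an additive $O(\log N)$. One algorithm, given only $N$, attains the upper bound for all gap vectors at once in corrupted stochastic environments and in oblivious ones. For a uniform gap we obtain matching bounds at every corruption level and horizon, with a parameter-free algorithm and exactly Ito's assumption.
\end{abstract}

\section{Introduction}
Prediction with expert advice is a repeated game with $N\ge3$ actions. In round $t$ the player announces a distribution $p_t$ on $[N]=\{1,\dots,N\}$, after which the environment reveals a loss vector $\ell_t\in[0,1]^N$. Performance is measured by
\begin{equation}\label{eq:regret}
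R_{Ti}=\sum_{t=1}^T(\ell_t^\top p_t-\ell_{ti}),\qquad \bar R_{Ti}=\E[R_{Ti}],\qquad \bar R_T=\max_{i\in[N]}\bar R_{Ti}.
\end{equation}

Two extreme cases are classical. For arbitrary losses, the minimax regret is asymptotic to $\sqrt{(T/2)\log N}$ \citep{cesa97}. For i.i.d.\ losses where one action is better than all others by $\delta$, it has order $\frac{\log N}{\delta}$ \citep{mourtada19}. Between them lie stochastic environments that an adversary corrupts with a budget $C$, and more generally the self-bounding regime of \citet{zimmert21}. There, \citet{ito21} proved that the optimal order is $\frac{\log N}{\delta}+\sqrt{\frac{C\log N}{\delta}}$.

That theorem leaves two things undetermined. It sees only the smallest gap, although most experts may be far worse than the runner-up. It also does not identify the leading term. Its two coefficients are $100$ and $10$ for decreasing Hedge, and $16$ and $4$ for a second-order variant, while the lower bound has the coefficient $1/256$.

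We treat both questions together. For a vector $\Delta$ with sorted entries $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(N)}$, put
\begin{equation}\label{eq:HV}
H=\sum_{k=2}^N\frac{\log\frac{k}{k-1}}{\Delta_{(k)}},\qquad \kappa=H\Delta_{(2)},\qquad V=V(H,C)=\frac H4+\sqrt{\frac{H^2}{16}+\frac{CH}2}.
\end{equation}
The number $\kappa\in[\log2,\log N]$ is the logarithm of an effective number of experts. A uniform gap $\delta$ has $H=\frac{\log N}\delta$ and $\kappa=\log N$. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
\caption{Regret bounds for long horizons. In the last four rows we omit a factor $1+O(\kappa^{-1/8})$ and an additive $O(\log N)$. The lower bound in the last row also omits a factor $1-4\Delta_{(N)}^2$. See the theorems for the ranges of the parameters.}
\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Player knows & Upper bound & Lower bound\\
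\midrule
Uniform gap \citep{ito21} & $N$ & $O\big(\frac{\log N}\delta+\sqrt{\frac{C\log N}\delta}\big)$ & same order\\
\midrule
Uniform gap, self-bounding & $N$ & $V$ [Thm.~\ref{thm:flat}] & $V$ [Thm.~\ref{thm:lowflat}]\\
All gaps, self-bounding & sorted gaps, $C$ & $V$ [Thm.~\ref{thm:tuned}] & $V$ [Thm.~\ref{thm:low}(a)]\\
All gaps, oblivious & $N$ & $V$ [Thm.~\ref{thm:free}] & $\sqrt{CH/2}$ [Thm.~\ref{thm:low}(b)]\\
All gaps, corrupted i.i.d. & $N$ & $V$ [Thm.~\ref{thm:free}] & $V-H/2$ [Thm.~\ref{thm:low}(c)]\\
\bottomrule
\end{tabular}
\end{table}

Theorems~\ref{thm:tuned} and~\ref{thm:low}(a) show that the minimax regret under a self-bounding constraint, over all assignments of the given gaps to the experts, is
\begin{equation}\label{eq:main}
\big(1\pm O(\kappa^{-1/8})\big)\,V(H,C)\pm O(\log N)
\end{equation}
whenever $\Delta_{(N)}\le\frac12$, $C\ge\kappa^{-1/8}H$ and $T\ge2V^2/\kappa$. This is $(1+o(1))V$ when $\kappa\to\infty$ and either $\Delta_{(N)}\to0$ or $C/\log N\to\infty$.

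The upper bound needs none of these conditions. Theorem~\ref{thm:free} attains it without knowledge of $\Delta$, $C$ or $T$, in corrupted stochastic environments and in oblivious ones. Since $\log N\le H$, it is always $O(H+\sqrt{CH})$, which can have smaller order than Ito's bound. For example, $\Delta_{(k)}=(k-1)/N$ gives $O(N+\sqrt{CN})$ in place of $O(N\log N+\sqrt{CN\log N})$. For a uniform gap, Theorems~\ref{thm:flat} and~\ref{thm:lowflat} give the leading term $\min\{V,\sqrt{(T/2)\log N}\}$ for all $C$ and $T$, in exactly the setting of \citet{ito21}.

The upper bound for general gaps uses a regularizer whose learning rate depends on an expert's current weight. A weight near $1/k$ is updated at a rate proportional to $\Delta_{(k)}$. The lower bound hides the best expert in a tree and reveals it one level at a time, spending corruption at every level.

\section{Related work}
\citet{gaillard14} and \citet{mourtada19} obtained regret $O(\frac{\log N}{\delta})$ for stochastic losses with algorithms that are also safe against an adversary. Adversarial corruption was introduced for bandits by \citet{lykouris18} and studied for experts by \citet{amir20}, who measure regret on the uncorrupted losses. The closest work is \citet{ito21}. \citet{shibukawa26} extend his bounds to heavy-tailed losses, again in terms of the minimum gap and up to constant factors. Our way of converting a pathwise inequality into a corruption bound is the self-bounding argument of \citet{wei18}, \citet{zimmert21} and \citet{ito21}.

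\citet{bilodeau23} and \citet{negrea21} study semi-adversarial losses, where the regret depends on the number of competitive experts and on the gaps of the others. They do not treat corruption budgets or exact constants. The regularizer in Section~\ref{sec:flat} is a variant of a root-logarithmic regularizer of \citet{negrea21}, a relative of NormalHedge \citep{chaudhuri09}. We also use their idea of paying for stability with the growth of the regularizer. The term $(1-p_i)\log(1-p_i)$ comes from \citet{zimmert19}. \citet{freund26} analyze NormalHedge with a different data-dependent clock.

Sharp constants are known in several adversarial problems, including a fixed horizon \citep{cesa97}, two experts with an unknown horizon \citep{harvey20}, unconstrained learning \citep{zhang22} and geometric stopping \citep{calder26}. We know of no published result of this kind for corrupted experts. Competing with a grid of learning rates is an established idea \citep{koolen14}. Our aggregator is AdaHedge \citep{derooij14}, applied to whole schedules of rates.

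\section{Problem setting}
A \emph{gap vector} is a vector $\Delta\in[0,1]^N$ with exactly one zero entry, at an index $i^*$. It is \emph{uniform} if all its other entries equal some $\delta$. The environment sees $p_t$ before choosing $\ell_t$. We write $\E_t$ for expectation given $p_1,\ell_1,\dots,\ell_{t-1},p_t$, and $L_t=\sum_{s\le t}\ell_s$. The letter $c$ denotes a positive absolute constant that may change from line to line. Numbered constants are absolute and fixed.

\begin{definition}[Self-bounding constraint, \citealp{zimmert21}]\label{def:sb}
An environment satisfies the $(\Delta,C,T)$ \emph{self-bounding constraint} if every algorithm has
\begin{equation}\label{eq:sb}
\bar R_{Ti^*}\ge\E\Big[\sum_{t=1}^T\Delta^\top p_t\Big]-C .
\end{equation}
\end{definition}
For uniform $\Delta$ this is Definition~1 of \citet{ito21}.

\begin{definition}[Conditional gap constraint]\label{def:cg}
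Let $\xi_t=\max_i\{\Delta_i-\E_t[\ell_{ti}-\ell_{ti^*}]\}\ge0$. An environment satisfies the $(\Delta,C,T)$ \emph{conditional gap constraint} if $\E[\sum_{t\le T}\xi_t]\le C$ for every algorithm.
\end{definition}
Definition~\ref{def:cg} implies \eqref{eq:sb}. It also implies \eqref{eq:sb} for any sequence of distributions computed from past losses, whether or not that sequence is played. It covers the following two cases.

\begin{example}[Oblivious environments]\label{ex:obl}
If the law of the loss sequence does not depend on the player, the two definitions are equivalent. To see this, apply \eqref{eq:sb} to the algorithm that plays a maximizer in the definition of $\xi_t$.
\end{example}

\begin{example}[Stochastic regime with adversarial corruptions]\label{ex:cor}
An adaptive adversary modifies i.i.d.\ losses $\ell'_t$ with mean $\mu$, subject to $\E[\sum_{t\le T}\|\E_t\ell_t-\mu\|_\infty]\le C_0$. This holds in particular if $\sum_t\|\ell_t-\ell_t'\|_\infty\le C_0$. If $\mu$ has a unique minimizer $i^*$, then Definition~\ref{def:cg} holds with $\Delta_i=\mu_i-\mu_{i^*}$ and $C=2C_0$.
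\end{example}

We record some properties of \eqref{eq:HV}. The value $V$ is the positive root of $V^2=H(V+C)/2$, and
\begin{equation}\label{eq:V}
\max\Big\{\frac H2,\sqrt{\frac{CH}2}\Big\}\le V\le\frac H2+\sqrt{\frac{CH}2},\qquad 0\le\frac{\partial V}{\partial C}\le1 .
\end{equation}
Also $V(KH,C)\le KV(H,C)$ for $K\ge1$.

We define $H=H(d)$ and $\kappa=\kappa(d)$ in the same way for any $d\in[0,\infty)^N$ with exactly one zero entry. Rescaling $d$ does not change $\kappa$. Let $w(h)=1/d_{(k)}$ for $\log(k-1)<h\le\log k$, let $w(0)=1/d_{(2)}$, and let $w(h)=0$ for $h>\log N$. Then $w$ is nonincreasing, $\int_0^\infty w=H$ and $w(0)=H/\kappa$. Hence
\begin{equation}\label{eq:w}
w(h)\le\frac{H}{\max\{h,\kappa\}},\qquad (\log k)^a\le H\kappa^{a-1}d_{(k)}\quad(k\ge2,\ 0\le a\le1).
\end{equation}
Throughout, $\epsilon=\kappa^{-1/8}$. Note that $\epsilon<2$.

\section{Regret upper bound}
\subsection{Known tools}
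We use follow-the-regularized-leader (FTRL) on the probability simplex:
\begin{equation}\label{eq:ftrl}
p_t=\argmin_p\{L_{t-1}^\top p+\psi_t(p)\}.
\end{equation}
Up to an additive constant, $\psi_t(p)=\sum_kf_t(p_k)$. Each $f_t$ is continuous on $[0,1]$. On $(0,1)$ it is $C^1$ and piecewise $C^2$, with $yf_t''(y)\ge1$. The minimizer is therefore unique and has all coordinates in $(0,1)$. With $D_t$ the Bregman divergence of $f_t$, set
\[
\sigma_t(y,g)=\max_{z\in[0,1]}\{g(y-z)-D_t(z,y)\}.
\]
The next two lemmas are standard. The appendix proves them in the form we need.

\begin{lemma}\label{lem:ftrl}
For any $i$ and any real numbers $\alpha_t$, the rule \eqref{eq:ftrl} satisfies
\begin{equation}\label{eq:decomp}
R_{Ti}\le\psi_T(e_i)-\min\psi_0+\sum_{t=1}^T\big(s_t-(\psi_t-\psi_{t-1})(p_t)\big),\qquad s_t=\sum_{k}\sigma_t(p_{tk},\ell_{tk}-\alpha_t).
\end{equation}
Moreover, let $|g|\le1$ and $v>0$.
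\begin{itemize}
\item[(i)] If $zf_t''(z)\ge1+v$ on $[y/e,ey]\cap(0,1)$, then $\sigma_t(y,g)\le yg^2/(2v)$.
\item[(ii)] If $(1-z)f_t''(z)\ge1+v$ on $(0,1)$, then $\sigma_t(y,g)\le(1-y)g^2/(2v)$.
\end{itemize}
\end{lemma}

\begin{lemma}[AdaHedge, \citealp{derooij14}]\label{lem:ada}
Let $\pi$ be a positive prior on a finite set $\Theta$. There is an algorithm whose regret against each $\theta\in\Theta$ is at most $2(1+\log\frac1{\pi(\theta)})\sqrt{\sum_t\rho_t^2}$ at all times. Here $\rho_t$ is the difference between the largest and the smallest loss in round $t$.
\end{lemma}

\subsection{Sharp regret bound for a uniform gap}\label{sec:flat}
Write $\log^+=\max\{\log,0\}$. Define $\phi$, $f$ and $\chi$ by $f(0)=0$ and
\[
\phi(y)=\sqrt{1+\tfrac12\log^+(Ny)},\qquad f'(y)=\phi(y)-\tfrac14\log^+\tfrac1{Ny},\qquad \chi(y)=(1-y)\log(1-y)+y .
\]
Put $\Psi(p)=1+\sum_k(f+\chi)(p_k)$, and run \eqref{eq:ftrl} with $X_0=0$ and
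\begin{equation}\label{eq:flatalg}
\psi_t(p)=\sqrt{X_t}\,\Psi(p)+\sum_k\big(p_k\log p_k+\chi(p_k)\big),\qquad X_t=X_{t-1}+1-\max_kp_{tk}.
\end{equation}
The equation for $X_t$ is implicit, but it does not involve $\ell_t$. The minimizer $p_t$ is continuous in $X_t$, so a solution exists in $[X_{t-1},X_{t-1}+1]$. We take the smallest one.

\begin{theorem}\label{thm:flat}
Let $A=\big(2+\sqrt{1+\frac12\log N}\big)^2$. For every loss sequence, $T$ and $i$, the algorithm \eqref{eq:flatalg} has $R_{Ti}\le\sqrt{AX_T}+\log N+1$. If \eqref{eq:sb} holds with a uniform gap $\delta$, then
\begin{align*}
\bar R_T&\le\min\big\{V(2A/\delta,C),\sqrt{AT}\big\}+2\log N+2\\
&\le\Big(1+\frac c{\sqrt{\log N}}\Big)\min\Big\{V\Big(\frac{\log N}\delta,C\Big),\sqrt{\frac{T\log N}2}\Big\}+2\log N+2 .
\end{align*}
\end{theorem}
\begin{proof}
We have $yf''(y)=1/(4\phi(y))\le\frac14$, so $f(y)\ge yf'(y)-y/4$. Since $y\log^+\frac1{Ny}\le\frac1N$ and $\chi\ge0$,
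\begin{equation}\label{eq:Psi}
\Psi(p)\ge\tfrac12+\sum_kp_k\phi(p_k).
\end{equation}
Fix $t$. Let $m$ index a largest coordinate of $p=p_t$, put $x=1-p_m$, and take $\alpha_t=\frac12$. Since $\phi(ey)\le\phi(y)+\frac14$, Lemma~\ref{lem:ftrl}(i) applies to each $k\ne m$ with $v=\sqrt{X_t}/(4\phi(p_k)+1)$. Part (ii) applies to $m$ with $v=\sqrt{X_t}$. Thus
\[
s_t\le\frac1{2\sqrt{X_t}}\Big(\sum_{k\ne m}p_k\phi(p_k)+\frac x2\Big)
\le\frac x{2\sqrt{X_t}}\Big(\sum_kp_k\phi(p_k)+\frac12\Big)
\le\big(\sqrt{X_t}-\sqrt{X_{t-1}}\big)\Psi(p).
\]
The second step holds because removing the largest value $\phi(p_m)$ cannot raise a weighted average. The third uses \eqref{eq:Psi}. So every summand in \eqref{eq:decomp} is nonpositive. As $\psi_T(e_i)\le\sqrt{AX_T}+1$ and $\psi_0\ge-\log N$, the pathwise bound follows.

Let $B=\log N+1$. We have $X_T\le T$, and \eqref{eq:sb} gives $\delta\,\E X_T\le\bar R_T+C$. If $y=\bar R_T-B$ is positive, Jensen's inequality yields $y^2\le\frac A\delta(y+B+C)$. By \eqref{eq:V}, $y\le V(2A/\delta,B+C)\le V(2A/\delta,C)+B$. Finally, $2A\le\log N+c\sqrt{\log N}$.
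\end{proof}

\subsection{Sharp regret bound for general gaps}
We call $\log(1/y)$ the \emph{level} of a weight $y$, and split the levels into blocks $I_j=[(j-1)^8,j^8)$, $j\ge1$. A \emph{schedule} is a sequence $\theta=(\theta_j)_{j\ge1}$ with $\theta_j\in G_j=\{0\}\cup\{2^{a/j}:a\in\mathbb Z\}$. It prescribes an inverse learning rate for each block, which we clip to a window that moves with time:
\[
u_t(h)=\max\big\{\sqrt t\,j^{-5},\ \min\{\theta_j,\sqrt t\,j^{-3}\}\big\}\qquad(h\in I_j).
\]
Let $q_t^\theta$ be the FTRL iterate for
\begin{equation}\label{eq:reg}
\psi_t(p)=-\int_0^\infty(1+u_t(h))S_h(p)\,dh,\qquad S_h(p)=\sum_k\min\{p_k,e^{-h}\}-e^{-h}.
\end{equation}
This regularizer has
\begin{equation}\label{eq:deriv}
f_t'(y)=-\int_0^{\log(1/y)}(1+u_t(h))\,dh,\qquad yf_t''(y)=1+u_t(\log(1/y)).
\end{equation}
Also $\psi_t(e_i)=0$, and $-\psi_0$ is the Shannon entropy.

Given $d$ and its function $w$, let $\theta(d)$ be the schedule whose $j$th entry is the smallest element of $G_j$ that is at least $\frac18w((j-3)_+^8)$. It depends only on the sorted entries of $d$.

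\begin{lemma}\label{lem:key}
There is an absolute constant $c_0$ with the following property. For every $d\in[0,\infty)^N$ with exactly one zero entry, and every loss sequence, $T$ and $i$, the iterates $q_t=q_t^{\theta(d)}$ satisfy
\[
R_{Ti}\le(1+c_0\epsilon)\Big(\sum_{t=1}^Td^\top q_t+\frac{H(d)}8\Big)+\log N .
\]
\end{lemma}
\begin{proof}
Relabel the experts so that $0=d_1<d_2\le\dots\le d_N$. Write $H=H(d)$, $x_t=1-q_{t1}$ and
\[
Q_t(a)=\sum_{k\ge2}q_{tk}(\log k)^a+x_t^{3/4}.
\]
We use three elementary estimates, which are proved in the appendix:
\begin{align}
\sum_{k\ge2}q_{tk}\Big(1+\log\frac1{q_{tk}}\Big)^a&\le c\,Q_t(a)\qquad(0\le a\le1),\label{eq:e1}\\
\sum_j|I_j|\theta_j&\le\frac H8+c\epsilon H,\label{eq:e2}\\
\sum_{t=1}^T\frac{Q_t(3/8)}{\sqrt t}&\le2\epsilon\sum_{t=1}^Td^\top q_t+c\epsilon H.\label{eq:e3}
\end{align}

\emph{Growth of the regularizer.} On $I_j$, the increment $u_t-u_{t-1}$ is at most the increment of $\min\{\theta_j,\sqrt tj^{-3}\}$ plus that of $\sqrt tj^{-5}$. The increments of the first kind sum over $t$ to at most $\theta_j$. One of the second kind is at most $h^{-5/8}/\sqrt t$. Next,
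\[
0\le S_h(q_t)\le\sum_{k\ge2}\min\{q_{tk},e^{-h}\}\le1 .
\]
Splitting the integral at $h=1+\log(1/y)$ gives $\int_0^\infty h^{-5/8}\min\{y,e^{-h}\}dh\le4y(1+\log\frac1y)^{3/8}$. By \eqref{eq:e1} and \eqref{eq:e2}, therefore,
\begin{equation}\label{eq:pen}
\sum_{t}(\psi_{t-1}-\psi_t)(q_t)\le\frac H8+c\epsilon H+c\sum_t\frac{Q_t(3/8)}{\sqrt t}.
\end{equation}

\emph{Stability.} Suppose the level of $q_{tk}$ lies in $I_j$. Every level within distance $1$ of it lies in a block of index at most $j+1$. By \eqref{eq:deriv}, Lemma~\ref{lem:ftrl}(i) applies to expert $k$ with either of
\[
v'=\sqrt t\,(j+1)^{-5},\qquad v''=\min\big\{\tfrac18w((j-2)_+^8),\ \sqrt t\,(j+1)^{-3}\big\},
\]
the latter when it is positive.

First take $\alpha_t=\ell_{t1}$ and use $v'$. Expert $1$ contributes nothing, and $j+1\le3(1+\log\frac1{q_{tk}})^{1/8}$. So \eqref{eq:e1} gives $s_t\le c_1Q_t(5/8)/\sqrt t$. By \eqref{eq:w} with $a=5/8$,
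\begin{equation}\label{eq:late}
s_t\le d^\top q_t+c\,\frac{Q_t(3/8)}{\sqrt t}\qquad\text{if }\sqrt t>c_1H\kappa^{-3/8}.
\end{equation}

In the remaining rounds take $\alpha_t=\frac12$, so that expert $k$ contributes at most $q_{tk}/(8v)$. If $j\ge3$ and $\log k\ge(j-2)^8$, then $w((j-2)^8)\ge1/d_k$ and $j+1\le4(\log k)^{1/8}$. Using $v''$, such an expert contributes at most $q_{tk}(d_k+8(\log k)^{3/8}/\sqrt t)$. The other experts in a block $j\ge3$ have total weight at most $\exp((j-2)^8-(j-1)^8)$. The experts in blocks $1$ and $2$ have total weight at most $1$. Using $v'$ and summing over $j$, all these experts together contribute at most $c/\sqrt t$.

Hence the bound in \eqref{eq:late} also holds in the remaining rounds, with an extra term $c/\sqrt t$. These extra terms sum to at most $cH\kappa^{-3/8}\le c\epsilon H$. Insert these bounds and \eqref{eq:pen} in \eqref{eq:decomp}, and apply \eqref{eq:e3}.
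\end{proof}

\begin{theorem}\label{thm:tuned}
Let $\Delta$ be a gap vector and $C\ge0$. Put $K=1+c_0\epsilon$, $\lambda=H/(4V)$ and $d=\lambda\Delta/K$, where $H=H(\Delta)$ and $V=V(H,C)$. If the player uses $p_t=q_t^{\theta(d)}$ and \eqref{eq:sb} holds, then
\[
\bar R_T\le(1+c\kappa^{-1/8})\,V(H,C)+2\log N .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:V}, $\lambda\le\frac12$. Also $H(d)=4KV$. Lemma~\ref{lem:key} and \eqref{eq:sb} give
\[
\bar R_T\le\lambda(\bar R_T+C)+K^2V/2+\log N .
\]
The equation $V^2=H(V+C)/2$ says that $\lambda C+V/2=(1-\lambda)V$. Therefore $(1-\lambda)\bar R_T\le K^2(1-\lambda)V+\log N$.
\end{proof}

\subsection{Adapting to unknown gaps and corruption}
We now compete with all schedules at once. The clipping makes this cheap for two reasons. Few schedules behave differently at any given time, and all of them eventually concentrate on $i^*$.

Divide time into epochs $n\le t<2n$, for $n=1,2,4,\dots$. Let $\Theta_n$ be the set of schedules with
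\[
\theta_j\in\{0\}\cup[\sqrt n\,j^{-5},\,4\sqrt n\,j^{-3}]\ \text{ for all }j,\qquad\theta_j=0\ \text{ for }j>3+(\log N)^{1/8}.
\]
Let $J(\theta)$ be the index of the last nonzero entry of $\theta$, or $0$ if there is none. In each epoch, start a new copy of AdaHedge on $\Theta_n$, with prior $\pi_n(\theta)\propto e^{-4J(\theta)^2}$ and losses $\ell_t^\top q_t^\theta$. The player outputs the resulting mixture $p_t$ of the $q_t^\theta$. The iterates $q_t^\theta$ are not restarted: they always use all of $L_{t-1}$.

Entry $j$ has at most $2+j\log_2(4j^2)\le4j^2$ admissible values, so $|\Theta_n|=N^{o(1)}$. For $J\ge1$, at most $(4J^2)^J\le e^{2J^2}$ schedules have $J(\theta)=J$. The normalizer of $\pi_n$ is thus at most $2$, and
\begin{equation}\label{eq:prior}
\log(1/\pi_n(\theta))\le1+4J(\theta)^2 .
\end{equation}

\begin{theorem}\label{thm:free}
The algorithm above depends only on $N$. For every $(\Delta,C,T)$ for which Definition~\ref{def:cg} holds, and in particular in Examples~\ref{ex:obl} and~\ref{ex:cor}, it satisfies
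\[
\bar R_T\le(1+c\kappa^{-1/8})\,V(H,C)+2\log N .
\]
On every loss sequence it also satisfies $R_{Ti}\le(1+c(\log N)^{-1/8})\sqrt{(T/2)\log N}+\log N$.
\end{theorem}
\begin{proof}
\emph{Cost of aggregation.} Fix $d$ and an epoch $n$. In $\theta(d)$, replace each entry below $\sqrt nj^{-5}$ by $0$. Replace each entry above $4\sqrt nj^{-3}$ by the largest admissible value, which is at least $2\sqrt nj^{-3}$. This yields a schedule $\theta'\in\Theta_n$ with the same $u_t$, and hence the same iterates, throughout the epoch.

By \eqref{eq:w}, $\theta(d)_j\le cH(d)j^{-8}$. So $\theta'_j\ne0$ forces $j^3\le cH(d)/\sqrt n$, and $J(\theta')^2\le cH(d)^{2/3}n^{-1/3}$.

Let $\rho_t\le1$ be the range of the losses passed to AdaHedge. Suppose that $\rho_t\le c\min\{1,\tau/t\}$ for all $t\le T$, for some $\tau\ge1$. Lemma~\ref{lem:ada} and \eqref{eq:prior} then give the pathwise bound
\begin{equation}\label{eq:meta}
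\sum_{t=1}^T\ell_t^\top\big(p_t-q_t^{\theta(d)}\big)\le c\sum_{n=1,2,4,\dots}\min\Big\{1,\frac\tau n\Big\}\big(\sqrt n+H(d)^{2/3}n^{1/6}\big)\le c\big(\sqrt\tau+H(d)^{2/3}\tau^{1/6}\big).
\end{equation}
For the second claim, take $\tau=T$ and let all nonzero entries of $d$ equal $\sqrt{\log N/(8T)}$. Then $H(d)=\sqrt{8T\log N}$, and \eqref{eq:meta} is at most $c\sqrt T(\log N)^{1/3}$. Adding Lemma~\ref{lem:key} proves the claim.

\emph{A time after which all schedules nearly agree.} Relabel so that $\Delta$ is sorted and $i^*=1$. Put $\tau_0=H^2\kappa^{-3/4}$. By \eqref{eq:w},
\begin{equation}\label{eq:tau0}
\Delta_k^2\tau_0\ge(\log k)^{5/4}\qquad(k\ge2).
\end{equation}
Let $Y_{sk}=\sum_{t\le s}(\ell_{tk}-\ell_{t1}-\E_t[\ell_{tk}-\ell_{t1}])$. Let $\tau_1$ be the last $s\le T$ at which $Y_{sk}\le-\Delta_ks/4$ for some $k\ge2$, allowing $s=0$. By Hoeffding's lemma, $\exp(-aY_{sk}-a^2s/2)$ is a supermartingale. Ville's inequality with $a=\Delta_k/4$, followed by \eqref{eq:tau0}, gives
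\[
\prob[\tau_1\ge y\tau_0]\le\sum_{k\ge2}e^{-y\Delta_k^2\tau_0/32}\le\sum_{k\ge2}k^{-y/40}\qquad(y>0).
\]
Hence $\E\tau_1\le c\tau_0$. For a large absolute constant $c_2$, set
\[
\tau=2+c_2\tau_0+\tau_1+\frac4{\Delta_2}\sum_{t\le T}\xi_t .
\]
By \eqref{eq:tau0}, $\tau_0\ge\frac12$. Together with \eqref{eq:V} this gives
\begin{equation}\label{eq:Etau}
\E\tau\le c\big(H^2\kappa^{-3/4}+CH/\kappa\big)\le cV^2\kappa^{-3/4}.
\end{equation}

Let $\tau<t\le T$ and $k\ge2$. Then $L_{t-1,k}-L_{t-1,1}\ge\Delta_k(t-1)/2\ge\Delta_kt/4$. Take any schedule $\theta$ and put $z=\log(1/q^\theta_{tk})$. We have $f_t'\le0$ and $u_t(h)\le\sqrt t\,h^{-3/8}$. The optimality condition for \eqref{eq:ftrl} thus gives
\[
\Delta_kt/4\le f_t'(q^\theta_{t1})-f_t'(q^\theta_{tk})\le z+\tfrac85\sqrt t\,z^{5/8}.
\]
Since $\Delta_kt\ge\Delta_k^2t\ge1$, it follows that
\[
z\ge(\Delta_k^2t)^{4/5}/c_3\ge\beta\log k,\qquad\text{where }\beta=(t/\tau_0)^{4/5}/c_3
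\]
and $c_3$ does not depend on $c_2$. Choose $c_2\ge2$ so that $\beta\ge2$. Then $1-q_{t1}^\theta\le\sum_{k\ge2}k^{-\beta}\le2^{2-\beta}\le c\tau/t$. As $|\ell_t^\top q_t^\theta-\ell_{t1}|\le1-q_{t1}^\theta$, we get $\rho_t\le c\tau/t$. So \eqref{eq:meta} holds with this $\tau$.

\emph{Conclusion.} Take $d$ as in Theorem~\ref{thm:tuned}, so that $H(d)\le cV$. By Jensen's inequality and \eqref{eq:Etau}, the expectation of \eqref{eq:meta} is at most $cV(\kappa^{-3/8}+\kappa^{-1/8})\le c\epsilon V$. By Definition~\ref{def:cg}, the sequence $q_t^{\theta(d)}$ satisfies \eqref{eq:sb} on the actual losses. The proof of Theorem~\ref{thm:tuned} therefore bounds its regret. Adding the two bounds finishes the proof.
\end{proof}

\section{Regret lower bound}
As in \citet{mourtada19}, we hide one biased coin among many. As in \citet{ito21}, we spend the corruption on shrinking its bias. To obtain the right constant we replace Fano's inequality by the strong-converse argument of \citet{wolfowitz57}. The following lemma is proved in the appendix.

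\begin{lemma}\label{lem:hide}
Let $M\ge3$, $b=\log M$, $r>0$ and $s\le\frac14$, and let $m-r,m\in[\frac12-s,\frac12+s]$. One of $M$ independent coins, chosen uniformly, has mean $m-r$, and the others have mean $m$. Suppose each coin is tossed at most
\[
n(r,s)=\Big\lfloor(1-b^{-1/3})(1-4s^2)\frac b{2r^2}\Big\rfloor
\]
times. Then any guess of the special coin is correct with probability at most $cb^{-1/3}$.
\end{lemma}

Put $n(r)=n(r,r)$ for $r\le\frac14$, and $n(r)=0$ otherwise. In both cases
\begin{equation}\label{eq:nr}
(1-b^{-1/3})\frac b{2r}-2b\le r\,n(r)\le\frac b{2r}.
\end{equation}

\begin{theorem}\label{thm:lowflat}
Let $\delta\in(0,1]$, $C\ge0$ and $T\ge1$. For every algorithm there is an oblivious environment that satisfies Definition~\ref{def:sb} with the uniform gap $\delta$ and has
\[
\bar R_{Ti^*}\ge\big(1-c(\log N)^{-1/3}\big)\min\Big\{V\Big(\frac{\log N}\delta,C\Big),\sqrt{\frac{T\log N}2}\Big\}-2\log N .
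\]
\end{theorem}
\begin{proof}
Let $U$ be the minimum, $M=N$, $r=b/(2U)$ and $n=n(r)$. Then $n\le2U^2/b\le T$. Draw $i^*$ uniformly. In the first $n$ rounds the losses are independent coins, with mean $\frac12-r$ for $i^*$ and $\frac12$ for the others. Afterwards $\ell_t=\one-e_{i^*}$. For each $i^*$,
\[
\sum_t\xi_t=n(\delta-r)_+\le(2U^2/H-U)_+\le C,
\]
because $U\le V$. Sampling from $p_t$ is a guess of $i^*$, so Lemma~\ref{lem:hide} gives $\E p_{ti^*}\le cb^{-1/3}$ for $t\le n$. The regret, averaged over $i^*$, is at least $nr-cb^{-1/3}nr$. Now apply \eqref{eq:nr}.
\end{proof}

\begin{theorem}\label{thm:low}
Fix sorted gaps with $\Delta_{(N)}\le\frac12$. Let $C>0$, $V=V(H,C)$ and $T\ge2V^2/\kappa$. For every algorithm, and for each of the following statements, there are an assignment $\Delta$ of the gaps to the experts and an environment for which the statement holds.
\begin{itemize}
\item[(a)] If $C\ge\epsilon H$, the environment satisfies Definition~\ref{def:sb} and
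\[\bar R_{Ti^*}\ge(1-c\epsilon)V-2\log N.\]
\item[(b)] The environment is oblivious, satisfies Definition~\ref{def:cg}, and
\[\bar R_{Ti^*}\ge(1-c\epsilon)\sqrt{CH/2}-2\log N.\]
\item[(c)] If $C\ge H$ and $\Delta_{(N)}\le\frac14$, the environment is as in Example~\ref{ex:cor} with $C_0=C/2$, and
\[\bar R_{Ti^*}\ge\big(1-c\epsilon-4\Delta_{(N)}^2\big)(V-H/2)-2\log N.\]
\end{itemize}
\end{theorem}
\begin{proof}
The environment $\ell_t=\frac12\one+\Delta$ meets all the constraints and has nonnegative regret. By enlarging $c$, we may therefore assume that $\kappa$ exceeds any given absolute constant.

\emph{The tree.} Let $M=\lceil\exp(\kappa^{3/4})\rceil$, $b=\log M$ and $D=\lfloor(\log N)/b\rfloor\ge1$. Arrange $M^D$ of the experts as the leaves of a complete $M$-ary tree, and let $i^*$ be a uniformly random leaf. Let $B_j$ be the set of leaves below the ancestor of $i^*$ at height $j$. Give the experts of $B_j\setminus B_{j-1}$ the gaps of ranks $M^{j-1}+1,\dots,M^j$, in the order of their labels. Assign the remaining gaps to the experts outside the tree in a fixed order.

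Put $\delta_j=\Delta_{(M^j)}=1/w(jb)$. Gaps are at most $\delta_j$ inside $B_j$ and at least $\delta_j$ outside it. Since $w$ is nonincreasing,
\begin{equation}\label{eq:riemann}
(1-2\epsilon^2)H\le H-b\,w(0)\le\sum_{j=1}^D\frac b{\delta_j}\le H .
\end{equation}

\emph{The phases.} Given a target $U\in(0,V]$, set $r_j=H\delta_j/(2U)$, $n_j=n(r_j)$ and $m_j=\frac12$. Run phases $j=D,D-1,\dots,1$, where phase $j$ lasts $n_j$ rounds. In each round of phase $j$, toss one independent coin for each of the $M$ subtrees that make up $B_j$. All experts in a subtree receive its outcome as their loss. The coin of $B_{j-1}$ has mean $m_j-r_j$, and the others have mean $m_j$. An expert $i\notin B_j$ has loss $\frac12+\Delta_i$. After the last phase, $\ell_t=\frac12\one+\Delta$.

Write $W=\sum_jn_jr_j$. From \eqref{eq:nr}, \eqref{eq:riemann} and $b^{-1/3}\le\epsilon^2$,
\begin{equation}\label{eq:budget}
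(1-3\epsilon^2)U-2\log N\le W\le U,\qquad\sum_jn_j\delta_j\le\frac{2U^2}H .
\end{equation}
In particular, $\sum_jn_j\le2U^2/\kappa\le T$.

For fixed $i^*$, the conditional expected regret of every round is nonnegative. In phase $j$ it is at least $r_j(1-p_t(B_{j-1}))$. Let $Z_t$ be the sum of the terms $r_jp_s(B_{j-1})$ over the rounds $s\le t$ of the phases, with $j$ the phase of round $s$. Let $Z$ be its final value. Given $B_j$, the history before phase $j$ and the losses outside $B_j$ are independent of $B_{j-1}$. Lemma~\ref{lem:hide} therefore applies to each phase. Averaging over $i^*$,
\begin{equation}\label{eq:Z}
\E Z\le c\epsilon^2W,\qquad\E R_{Ti^*}\ge W-c\epsilon^2W .
\end{equation}
Below, the constraints are checked for every $i^*$. It then suffices to bound the regret on average over $i^*$.

\emph{Part (b).} Take $U=\sqrt{CH/2}$. In phase $j$ we have $\xi_t\le\delta_j$, so $\sum_t\xi_t\le C$ by \eqref{eq:budget}. The regret bound follows from \eqref{eq:budget} and \eqref{eq:Z}.

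\emph{Part (a).} Put $z=\epsilon V/2$. Since $V\le H/2+C$, we have $z\le C$. Take $U=V(H,C-z)$. By \eqref{eq:V}, $U\ge V-z$ and $U\ge H/2$. Thus $r_j\le\delta_j$, and
\[
\sum_jn_j(\delta_j-r_j)\le\Big(1-\frac H{2U}\Big)\frac{2U^2}H=C-z .
\]
Modify the environment so that it uses $\ell_t=\frac12\one+\Delta$ from the first round with $Z_t>z$ onward. This is allowed because it sees $p_t$ before choosing $\ell_t$. In a round of phase $j$ before the switch,
\[
\Delta^\top p_t-\E_t[\ell_t^\top p_t-\ell_{ti^*}]\le\delta_j-r_j+r_jp_t(B_{j-1}).
\]
In all other rounds the left side is zero. Its sum over $t$ is thus at most $(C-z)+z$, for every $i^*$ and every algorithm. This proves \eqref{eq:sb}.

For the given algorithm, the modified and unmodified games agree until the switch. By \eqref{eq:Z} and Markov's inequality, the switch has probability at most $c\epsilon^2W/z\le c\epsilon$. Without a switch, the conditional expected regrets sum to at least $W-z$. With a switch, their sum is nonnegative. The average regret is therefore at least $W-z-c\epsilon V$, and \eqref{eq:budget} gives the claim.

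\emph{Part (c).} Take $U=V-H/2$. Since $C\ge H$, we have $V\ge H$, so again $r_j\le\delta_j$. Change the parameters to $m_j=\frac12(1+\delta_j+r_j)$ and $n_j=n(r_j,\Delta_{(N)})$. All coin means lie in $[\frac12,\frac12+\Delta_{(N)}]$. Every expert outside $B_{j-1}$ is still worse than $i^*$ by at least $r_j$. So \eqref{eq:Z} and the upper bounds in \eqref{eq:budget} still hold, and now $W\ge(1-3\epsilon^2-4\Delta_{(N)}^2)U-\log N$.

Let the uncorrupted mean be $\mu=\frac12\one+\Delta$. In phase $j$, $\|\E_t\ell_t-\mu\|_\infty\le(\delta_j+r_j)/2$. The total corruption is at most $U^2/H+U/2=V(V-H/2)/H=C/2$.
\end{proof}

Theorem~\ref{thm:tuned} and part (a) give \eqref{eq:main}. Part (b) shows that Theorem~\ref{thm:free} has the optimal leading term for oblivious environments when $\kappa\to\infty$ and $C/H\to\infty$. If also $\Delta_{(N)}\to0$, part (c) and Theorem~\ref{thm:free} show that the optimal regret in Example~\ref{ex:cor} is $(1+o(1))\sqrt{C_0H}$.

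\section{Discussion}
To first order, the gaps enter the minimax regret under a self-bounding constraint through the single number $H$. The regret solves $V^2=H(V+C)/2$, which moves from $H/2$ for light corruption to $\sqrt{CH/2}$ for heavy corruption.

Three questions remain open. First, for non-uniform gaps and $C=O(H)$, our matching lower bound uses an environment that reacts to the player, and it needs $C\ge\kappa^{-1/8}H$. We have not determined the leading constant for oblivious environments in this range. Second, for non-uniform gaps our parameter-free guarantee uses Definition~\ref{def:cg}. Under Definition~\ref{def:sb} alone, we need the sorted gaps and $C$. Third, the relative error $\kappa^{-1/8}$ decays slowly and its coefficient has not been optimized. The additive $O(\log N)$ also leaves the constant undetermined when the gaps are of order one and $C=O(\log N)$.

\appendix
\section{Appendix}
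\subsection{Proof of Lemma~\ref{lem:ftrl}}
Let $\Phi_t=\min_p\{L_t^\top p+\psi_t(p)\}$. As $p_t$ is an interior minimizer, every distribution $p$ satisfies
\[
L_{t-1}^\top p+\psi_t(p)=L_{t-1}^\top p_t+\psi_t(p_t)+\sum_kD_t(p_k,p_{tk}).
\]
Add $\ell_t^\top p=\ell_t^\top p_t-(\ell_t-\alpha_t\one)^\top(p_t-p)$ and minimize over $p$. This gives
\[
\Phi_t\ge\Phi_{t-1}+(\psi_t-\psi_{t-1})(p_t)+\ell_t^\top p_t-s_t .
\]
Summing over $t$ and using $\Phi_T\le L_{Ti}+\psi_T(e_i)$ proves \eqref{eq:decomp}.

For (i), the objective defining $\sigma_t$ is concave, with derivative $-g-f_t'(z)+f_t'(y)$. This derivative is positive at $y/e$, and it is negative at $ey$ if $ey<1$. So the maximum is attained in $[y/e,\min\{ey,1\}]$. On that interval $D_t(z,y)\ge(1+v)(z\log\frac zy-z+y)$. Put $a=g/(1+v)$ and maximize over all $z>0$ to get
\[
\sigma_t(y,g)\le(1+v)y(e^{-a}-1+a)\le\frac{(1+v)ya^2}{2(1-|a|)}\le\frac{yg^2}{2v}.
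\]
Part (ii) follows from the same argument applied to $z\mapsto f_t(1-z)$. \qed

\subsection{Proof of Lemma~\ref{lem:ada}}
Let $y_t$ be the loss vectors and $Y_t$ their partial sums. Put $F(\beta,Y)=-\beta\log\sum_\theta\pi(\theta)e^{-Y(\theta)/\beta}$ and $F(0,Y)=\min Y$. By the power mean inequality, $F$ is nondecreasing in $\beta$.

The algorithm starts from $\beta_1=0$ and plays $\nu_t\propto\pi e^{-Y_{t-1}/\beta_t}$. When $\beta_t=0$, this means $\pi$ conditioned on the minimizers of $Y_{t-1}$. It then sets $\beta_{t+1}=\beta_t+\gamma_t$, where
\[
\gamma_t=\nu_t^\top y_t-F(\beta_t,Y_t)+F(\beta_t,Y_{t-1}).
\]
We have $0\le\gamma_t\le\rho_t$, and Hoeffding's lemma gives $\beta_t\gamma_t\le\rho_t^2/8$. After $n$ rounds, therefore, $\beta_{n+1}^2=\sum_t(2\beta_t\gamma_t+\gamma_t^2)\le\frac54\sum_t\rho_t^2$. By monotonicity in $\beta$,
\[
\sum_{t\le n}\nu_t^\top y_t\le\beta_{n+1}+F(\beta_{n+1},Y_n)\le Y_n(\theta)+\beta_{n+1}\Big(1+\log\frac1{\pi(\theta)}\Big).
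\]
The two bounds together prove the lemma. \qed

\subsection{Proof of (\ref{eq:e1})}
We drop the index $t$. A term with $q_k<x^2k^{-4}$ is at most $2\sqrt{q_k}\le2xk^{-2}$. For every other term,
\[
\Big(1+\log\frac1{q_k}\Big)^a\le1+2\log\frac1x+4(\log k)^a .
\]
The left side of \eqref{eq:e1} is thus at most $4\sum_{k\ge2}q_k(\log k)^a+3x+2x\log\frac1x$. Finally, $x\le x^{3/4}$ and $x\log\frac1x\le4x^{3/4}$. \qed

\subsection{Proof of (\ref{eq:e2})}
Rounding up to $G_j$ gives $\theta_j\le\frac182^{1/j}w((j-3)_+^8)$. The blocks $j\le3$ contribute at most $cw(0)=cH/\kappa\le c\epsilon H$.

For $j\ge4$ we have $2^{1/j}|I_j|\le(1+c/j)|I_{j-3}|$. For $h\in I_{j-3}$ we have $w((j-3)^8)\le w(h)$ and $1/j\le h^{-1/8}$. These blocks therefore contribute at most $\frac18\int_0^\infty(1+ch^{-1/8})w(h)\,dh$. Splitting the integral at $\kappa$,
\[
\int_0^\infty h^{-1/8}w(h)\,dh\le\tfrac87\kappa^{7/8}w(0)+\kappa^{-1/8}H\le3\epsilon H .
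\]
Since $\int_0^\infty w=H$, this proves \eqref{eq:e2}. \qed

\subsection{Proof of (\ref{eq:e3})}
Let $\gamma=\epsilon d_2$, so that $\gamma x_t\le\epsilon d^\top q_t$. Distinguishing whether $x_t^{1/4}\ge1/(\gamma\sqrt t)$ shows that
\[
x_t^{3/4}/\sqrt t\le\gamma x_t+\min\{t^{-1/2},\gamma^{-3}t^{-2}\}.
\]
The last term is decreasing in $t$. Its integral over $(0,\infty)$ is $3/\gamma=3\epsilon^7H\le c\epsilon H$.

For the other part of $Q_t(3/8)$, let $a_t=\max_{k\ge2}\big((\log k)^{3/8}/\sqrt t-\epsilon d_k\big)_+$. That part contributes at most $\epsilon d^\top q_t+a_t$ in round $t$. Suppose the $k$th term in the maximum is positive. Then \eqref{eq:w} with $a=3/8$ gives $\sqrt t<H\kappa^{-5/8}/\epsilon$. With $a=1$ it gives $(\log k)^{5/8}<H/(\epsilon\sqrt t)$. Hence $a_t\le(H/\epsilon)^{3/5}t^{-4/5}$, and
\[
\sum_ta_t\le5(H/\epsilon)^{3/5}(H\kappa^{-5/8}/\epsilon)^{2/5}=5\epsilon H .
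\]
Adding the two parts proves \eqref{eq:e3}. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
A guess may ignore data, so assume that each coin is tossed exactly $n=n(r,s)$ times. Let $P_k$ be the law of the tosses when coin $k$ is special, and $P_0$ their law when all means equal $m$. Put $\Lambda_k=\log(dP_k/dP_0)$. Under $P_k$, this is a sum of $n$ i.i.d.\ terms.

On $[\frac12-s,\frac12+s]$ we have $\frac1{y(1-y)}\le\frac4{1-4s^2}\le\frac{16}3$. By Taylor's theorem, the mean of each term, which is a Bernoulli relative entropy, is at most $2r^2/(1-4s^2)$. The two values of each term differ by at most $16r/3$, so its variance is at most $8r^2$. Thus $\Lambda_k$ has mean at most $b-b^{2/3}$ and variance at most $4b$.

Let $y=b-b^{2/3}/2$. Chebyshev's inequality gives $P_k[\Lambda_k>y]\le16b^{-1/3}$. For any guess $\hat k$, possibly randomized,
\[
\frac1M\sum_kP_k[\hat k=k]\le16b^{-1/3}+\frac{e^y}M\sum_kP_0[\hat k=k]\le16b^{-1/3}+e^{-b^{2/3}/2}.
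\]
This is at most $cb^{-1/3}$. \qed

\end{document}
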